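\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{When local differential privacy loses no information: the sharp Le Cam threshold for uniformly positive H\"older densities on the torus}
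\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Amorino and Gloter showed that an asymmetric staircase mechanism recovers the Fisher information of a regular parametric model when the privacy parameter $\alpha$ tends to infinity. We determine how large $\alpha$ must be for locally private data to recover a whole nonparametric experiment. The model consists of $n$ independent observations on the $d$-dimensional torus, whose density lies in a $\beta$-H\"older ball and is bounded below by a positive constant. Put $s=\min(\beta,2)$ and $\gamma=\frac{d(3s+d)}{2s(2\beta+d)}$. For all large $n$ and all $\alpha>0$, we prove that the smallest Le Cam distance between the raw sample and the output of an $\alpha$-locally private protocol, fully interactive protocols included, has exact order $\min\{1,(n^{\gamma}e^{-\alpha})^{s/(s+d)}\}$. It tends to $0$ if and only if $\alpha-\gamma\log n\to+\infty$, and to $1$ if and only if $\alpha-\gamma\log n\to-\infty$. The torus version of the non-interactive mechanism of Amorino and Gloter attains this order for an explicit window size, and we turn its output into a synthetic sample with that total variation error. When all individuals use a symmetric staircase mechanism, the distance tends to $1$ whatever the privacy level.

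\medskip\noindent
\textit{Keywords: local differential privacy, Le Cam distance, asymptotic sufficiency, staircase mechanism, synthetic data}

\medskip\noindent
\textit{MSC2020 subject classifications: Primary 62B15; secondary 62G07, 68P27}
\end{abstract}

\tableofcontents

\section{Introduction}

Sensitive data are often collected once and analysed many times, for purposes unknown when they were collected. Whoever protects such data would like to promise that every later analysis will work about as well as it would have on the original records. This paper studies when that promise can be kept.

Differential privacy \cite{DMNS} measures protection by a parameter $\alpha$, small values meaning strong protection. In its local form, individuals randomize their own data and nobody sees the raw sample. For bounded $\alpha$ the statistical cost is substantial: the rates of nonparametric density estimation, for instance, deteriorate polynomially \cite{DJW,BDKS}. The cost decreases as $\alpha$ grows. A distribution on $k$ symbols can be estimated at the non-private rate once $e^\alpha$ is of order $k$ \cite{YB}.

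In parametric models, the cost is described by Fisher information. Upper bounds on the information of private data were given in \cite{BCO}, and Steinberger \cite{Ste} proved that, for a scalar parameter, its maximum over mechanisms determines the optimal asymptotic variance. Maximizers can be found among staircase mechanisms, by \cite{KOV} on finite alphabets and by \cite{AG1} on continuous ones. For a Gaussian mean and small $\alpha$, a binary mechanism is optimal \cite{KS}.

Our starting point is the work of Amorino and Gloter \cite{AG2}. They showed that a symmetry between the two levels of a staircase governs the regime $\alpha\to0$. For large $\alpha$ they proposed an asymmetric mechanism, which favours a window of size $c$ around the private value; related mechanisms on an interval appear in \cite{Wang,Li}. Their Proposition 3 states that, under a mild continuity condition, it recovers the full Fisher information as $c\to0$ and $ce^\alpha\to\infty$. Remarkably, this mechanism depends neither on the parameter nor on the model. One is thus led to ask whether it recovers \emph{all} the information in the sample, even when the model is infinite-dimensional. If so, how large must $\alpha$ be, how should $c$ be chosen, and could another protocol succeed with more privacy?

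Le Cam's notion of asymptotic sufficiency \cite{LC64} makes these questions precise. The public data are asymptotically sufficient if they can be transformed into a synthetic sample whose joint law is close in total variation to that of the raw sample, uniformly over the model. Every test, confidence set or estimator with bounded loss can then be run unchanged on the synthetic sample, at an asymptotically negligible cost.

We answer the three questions for $\beta$-H\"older densities on the $d$-dimensional torus that are bounded below by a positive constant, for all $\beta>0$ and $d\ge1$. The least possible Le Cam distance passes from $1$ to $0$ at
\[
\alpha=\gamma\log n+O(1),\qquad
\gamma=\frac{d}{2\beta+d}\Big(\frac32+\frac{d}{2\min(\beta,2)}\Big),
\]
and we find its order for every $\alpha$, with no logarithmic gap. The lower bound covers fully interactive protocols, whereas the upper bound is attained by the non-interactive window mechanism. We also find the order of the distance for every window size. For Lipschitz densities on the circle, the threshold is $e^\alpha\asymp n^{2/3}$ and the critical window is $c\asymp n^{-1/2}$. In that model, estimation at the non-private rate is already possible when $e^\alpha$ is of order $n^{1/3}$.

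The exponent results from two effects. Let $K=n^{d/(2\beta+d)}$ be the effective dimension of the model. A nearly sufficient release must locate a positive fraction of the individuals much more precisely than estimation requires. Privacy then forces the posterior law of each such individual to have a floor over the entire space. This floor acts like a loss of observations, and only a fraction $o(K^{-1/2})$ of them may be lost. The main technical step makes this reasoning valid for interactive protocols and for arbitrarily small distances. It is a localized chain rule, which bounds the information missing from the public data by a multiple of $\sqrt K$ times the Le Cam distance.

Several ingredients have precedents. The Le Cam distance between samples of different sizes was studied in \cite{LC74,Mam,LZ}, and the square root of the dimension was shown to govern it in a wide class of models in \cite{AGHSV}. Our reconstruction uses the two-step sample splitting by which Nussbaum \cite{Nus} proved that density estimation is equivalent to Gaussian white noise; see \cite{Car,RSH} for quantitative results. The floor is closely related to the privacy blanket of \cite{BBGN}. The factorization of interactive likelihoods is a standard tool \cite{DR,BCO}, and thresholding an information density is familiar from finite blocklength coding \cite{PPV}. Under local privacy, Issartel and Roueff \cite{IR} use a deficiency to study a different question, namely whether a classical equivalence between two models survives privatization. We know of no earlier result that identifies the privacy level at which a locally private nonparametric sample becomes equivalent to the raw one.

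Section \ref{s:form} defines the protocols, the model and the distance. Section \ref{s:main} states the threshold, then examines the role of asymmetry (Section \ref{ss:asym}) and describes the synthetic sample (Section \ref{ss:impl}). All proofs are in Section \ref{s:proofs}.

\section{Problem formulation}\label{s:form}

Let $\X=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure and the distance $|x-x'|$ induced by the supremum norm. Individual $i$ holds $X_i\in\X$. We write $X=(X_1,\dots,X_n)$, and we denote by $Z$ everything that is made public.

\begin{df}\label{d:prot}
An $\alpha$-locally private protocol is a Markov kernel $Q$ from $\X^n$ to a measurable space $\mathcal Z$ such that, for almost every $x\in\X^n$,
\begin{equation}\label{eq:prot}
Q(dz\mid x)=\prod_{i=1}^n r_i(x_i,z)\,\mu(dz),\qquad 1\le r_i\le e^\alpha,
\end{equation}
for some measure $\mu$ and jointly measurable functions $r_i$. The class of these protocols is $\mathcal Q_{n,\alpha}$.
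\end{df}

This class contains the non-interactive and sequentially interactive mechanisms of \cite{DJW,AG2}. It also allows full interaction \cite{JMNR}, in which an individual may speak several times. Indeed, suppose that finitely many messages are published, each drawn from a density depending on its author's datum and on the previous messages. Grouping these densities by author gives a likelihood $\prod_i q_i(x_i,z)$. Discard the transcripts that cannot occur. If the transcript is $\alpha$-differentially private with respect to each datum, then $q_i(x,z)\le e^\alpha q_i(x',z)$ almost everywhere. Dividing $q_i(\cdot,z)$ by its essential infimum, which is absorbed into $\mu$, gives \eqref{eq:prot}.

We associate with a protocol the probability densities
\[
\rho_i(x)=\frac{r_i(x,z)}{\int r_i(x',z)\,dx'},
\]
leaving their dependence on $z$ implicit. Write $\PP_f$ for the probability under which the $X_i$ are independent with density $f$. Two consequences of \eqref{eq:prot} will be used repeatedly. Given $Z$, the $X_i$ are independent under $\PP_f$, with densities $\rho_if/\int\rho_if$. Moreover, for positive densities $f,f'$, the likelihood ratio of $Z$ under $\PP_{f'}$ with respect to $\PP_f$ is
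\begin{equation}\label{eq:lr}
\prod_{i=1}^n\frac{\int\rho_if'}{\int\rho_if}.
\end{equation}

\subsection{Staircase mechanisms}

We recall the framework of \cite{AG1,AG2}. Let $\cE$ be the set of measurable functions $r:\X\to\{1,e^\alpha\}$, up to equality almost everywhere, and let $F_r^+=\{r=e^\alpha\}$. Evaluation $(x,r)\mapsto r(x)$ is understood in the jointly measurable version constructed in \cite{AG1}. A measure $\mu$ on $\cE$ is \emph{normalized} if $\int r(x)\mu(dr)=1$ for almost every $x$. It then defines the staircase mechanism $q^{(\mu)}(x,dr)=r(x)\mu(dr)$. The measure is \emph{symmetric} if it is invariant under $r\mapsto e^\alpha+1-r$. We identify a mechanism with the protocol in which all individuals apply it independently.

We measure the asymmetry of $\mu$ by the mean volume of the upper step,
\[
c(\mu)=\frac1{\mu(\cE)}\int_{\cE}\operatorname{Leb}(F_r^+)\,\mu(dr).
\]
It equals $1/2$ for symmetric measures. Integrating the normalization over $x$ gives
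\begin{equation}\label{eq:eta}
\mu(\cE)=\eta_{c(\mu)},\qquad\text{where}\quad \eta_c=\frac1{1+c(e^\alpha-1)}\quad\text{satisfies}\quad ce^\alpha\eta_c\le1 .
\end{equation}

For $c\in(0,1]$, the \emph{window mechanism} releases a point of $\X$ with density
\begin{equation}\label{eq:window}
q_{c,\alpha}(x,z)=\eta_c\big(1+(e^\alpha-1)\ind\{|z-x|\le c^{1/d}/2\}\big).
\end{equation}
With probability $\eta_c$ it outputs a uniform point of $\X$, and otherwise a uniform point of the cube of volume $c$ centred at $x$. It is a staircase mechanism whose upper steps all have volume $c$. For $d=1$ it is the torus mechanism described after Proposition 3 of \cite{AG2}.

\subsection{Nonparametric models and Le Cam distance}

Let $\ell$ be the largest integer strictly smaller than $\beta$. The H\"older norm is
\[
\|g\|_{C^\beta}=\max_{|k|_1\le\ell}\|\partial^kg\|_\infty+\max_{|k|_1=\ell}\ \sup_{x\ne x'}\frac{|\partial^kg(x)-\partial^kg(x')|}{|x-x'|^{\beta-\ell}} .
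\]

\begin{ass}\label{a:model}
The numbers $d\ge1$, $\beta>0$, $L>0$ and $\kappa\in(0,1)$ are fixed. The $X_i$ are independent, with a common density in
\[
\F=\Big\{f:\X\to[\kappa,\infty)\ :\ \int f=1,\ \|f-1\|_{C^\beta}\le L\Big\}.
\]
\end{ass}

Let $P_f^n$ be the law of $X$, and let $\|P-P'\|_{TV}=\sup_B|P(B)-P'(B)|$.

\begin{df}
The Le Cam distance between the public data and the raw data is
\[
\Delta_n(Q)=\inf_R\ \sup_{f\in\F}\|RQP_f^n-P_f^n\|_{TV},
\]
where $R$ ranges over Markov kernels from $\mathcal Z$ to $\X^n$. A sequence of protocols is asymptotically sufficient if $\Delta_n(Q_n)\to0$. We set $\Delta_n^*(\alpha)=\inf_{Q\in\mathcal Q_{n,\alpha}}\Delta_n(Q)$.
\end{df}

Only one deficiency appears here, because the other is zero: $Z$ can be simulated from $X$. Throughout the paper,
\begin{equation}\label{eq:scales}
b=n^{-1/(2\beta+d)},\qquad K=b^{-d}=nb^{2\beta},\qquad s=\min(\beta,2),\qquad \gamma=\frac{d(3s+d)}{2s(2\beta+d)} .
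\end{equation}
Thus $b$ is the usual bandwidth and $K$ the effective dimension. Unless stated otherwise, constants depend only on $(d,\beta,L,\kappa)$. They never depend on $n$, $\alpha$, $c$ or the protocol. The value of $C$ may change from line to line.

\section{Main results}\label{s:main}

Our main theorem gives the least loss of information that is compatible with each privacy level.

\begin{thm}\label{t:main}
Under Assumption \ref{a:model}, there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\alpha>0$,
\begin{equation}\label{eq:main}
\frac1C\min\Big\{1,\big(n^\gamma e^{-\alpha}\big)^{\frac s{s+d}}\Big\}\le\Delta_n^*(\alpha)\le C\min\Big\{1,\big(n^\gamma e^{-\alpha}\big)^{\frac s{s+d}}\Big\}.
\end{equation}
The upper bound is achieved by the window mechanism with $c=c^*:=K^{-s/(s+d)}e^{-\alpha d/(s+d)}$. Moreover, for any positive sequence $(\alpha_n)$,
\begin{align*}
\Delta_n^*(\alpha_n)\to0&\iff\alpha_n-\gamma\log n\to+\infty,\\
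\Delta_n^*(\alpha_n)\to1&\iff\alpha_n-\gamma\log n\to-\infty.
\end{align*}
\end{thm}

In particular, interaction reduces the distance by at most a constant factor.

\begin{rem}
Let $d=1$ and $\beta>1/2$. By \cite{Nus}, the raw sample is asymptotically equivalent over $\F$ to the observation of $dy(t)=\sqrt{f(t)}\,dt+(2\sqrt n)^{-1}dW(t)$. By the triangle inequality, some sequence of $\alpha_n$-locally private protocols is equivalent to this same white noise model if and only if $\alpha_n-\gamma\log n\to+\infty$. Here $\gamma=\frac{3\beta+1}{2\beta(2\beta+1)}$ for $\beta\le2$, and $\gamma=\frac7{8\beta+4}$ for $\beta\ge2$.
\end{rem}

\begin{rem}
A local parameter of order $\log n$ gives weak protection by itself, but it is the natural scale when reports are anonymized. By \cite{FMT}, if $1\le\alpha\le\log(n/(16\log(2/\delta)))$, a random permutation of $n$ locally private reports is $(\eps,\delta)$-differentially private with $\eps=O(\sqrt{e^\alpha\log(4/\delta)/n})$. Permuting the outputs of \eqref{eq:window} does not change their joint law. Hence, if $\gamma<\gamma'<1$ and $e^\alpha=n^{\gamma'}$, the shuffled window mechanism with $c=c^*$ is asymptotically sufficient and $(o(1),n^{-2})$-differentially private. For $d=1$, we have $\gamma<1$ exactly when $\beta>(1+\sqrt{17})/8$.
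\end{rem}

The lower bound comes from a description of nearly sufficient protocols in which $\alpha$ does not appear. Define the \emph{floor} of a transcript, and its \emph{sharpness} at scale $h$, by
\[
\eta(z)=\frac1n\sum_{i=1}^n\essinf\rho_i,\qquad
S_h(z)=\frac1n\sum_{i=1}^n\iint\ind\{|x-x'|\le h\}\rho_i(x)\rho_i(x')\,dx\,dx' .
\]
Both lie in $[0,1]$. The privacy constraint ties them together:
\begin{equation}\label{eq:tie}
S_h(z)\le\frac{(2h)^d}n\sum_{i=1}^n\|\rho_i\|_\infty\le(2h)^de^\alpha\eta(z).
\end{equation}
Sufficiency, on the other hand, requires transcripts that are sharp and have a low floor at the same time.

\begin{prop}\label{p:lower}
Grant Assumption \ref{a:model} and let $\eps\in(0,1)$. There are $C_\eps$, $\sigma>0$ and $n_0$, depending only on $\eps$ and $(d,\beta,L,\kappa)$, with the following property. Let $n\ge n_0$, $\alpha>0$ and $Q\in\mathcal Q_{n,\alpha}$, and suppose that $\Delta_n(Q)<\delta\le1-\eps$. Then, for some $f\in\F$,
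\begin{equation}\label{eq:struct}
\PP_f\Big(\eta(Z)\le\frac{C_\eps\delta}{\sqrt K},\ \ S_h(Z)\ge\sigma\Big)\ge\sigma,
\qquad\text{where}\quad h=C_\eps\,b\Big(\frac\delta{\sqrt K}\Big)^{1/s}.
\end{equation}
\end{prop}

\begin{rem}
The change of behaviour at $\beta=2$ reflects two different obstacles. Blurring at scale $h$ erases oscillations of amplitude $h^\beta$, which the raw sample can detect, at a cost $\sqrt n\,h^\beta=\sqrt K(h/b)^\beta$. It also removes a fraction $(h/b)^2$ of the information on each of the $K$ coefficients at scale $b$, at a cost $\sqrt K(h/b)^2$. The second loss is a posterior variance, so kernels of higher order cannot cancel it.
\end{rem}

\subsection{Symmetric and asymmetric mechanisms}\label{ss:asym}

We next describe the effect of the window size. Put
\[
\lambda(c,\alpha)=\eta_c+(cK)^{s/d}.
\]
The first term accounts for the uniform noise and the second for the blur.

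\begin{thm}\label{t:window}
Under Assumption \ref{a:model}, there are $C$ and $n_0$ such that, for all $n\ge n_0$, $\alpha>0$ and $c\in(0,1]$,
\[
\frac1C\min\{1,\sqrt K\lambda(c,\alpha)\}\le\Delta_n(q_{c,\alpha})\le C\min\{1,\sqrt K\lambda(c,\alpha)\}.
\]
In particular, $q_{c_n,\alpha_n}$ is asymptotically sufficient if and only if
\begin{equation}\label{eq:range}
c_nK^{1+d/(2s)}\to0\qquad\text{and}\qquad c_ne^{\alpha_n}/\sqrt K\to\infty .
\end{equation}
\end{thm}

Formally setting $K=1$ in \eqref{eq:range} gives the conditions $c\to0$ and $ce^\alpha\to\infty$ of \cite{AG2}. The next result shows that \eqref{eq:range} is forced on every staircase mechanism, whatever the shape of its steps.

\begin{thm}\label{t:sym}
Grant Assumption \ref{a:model}. Let $\mu_n$ be normalized measures at privacy levels $\alpha_n>0$, and let $c_n=c(\mu_n)$.
\begin{enumerate}
\item If $q^{(\mu_n)}$ is asymptotically sufficient, then \eqref{eq:range} holds. Consequently, the window mechanism with the same $c_n$ and $\alpha_n$ is asymptotically sufficient too.
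\item If $\sqrt K\lambda(c_n,\alpha_n)\to\infty$, then $\Delta_n(q^{(\mu_n)})\to1$. This is the case, for any sequence $(\alpha_n)$, when the $\mu_n$ are symmetric.
\end{enumerate}
\end{thm}

\subsection{Implementation: from public data to a synthetic sample}\label{ss:impl}

We now construct the kernel $R$ behind the upper bounds. Let $h=c^{1/d}$, and let $\chi_h$ be the uniform density on $[-h/2,h/2]^d$. The outputs $Z_i$ of the window mechanism are independent with density $Af$, where
\[
Av=\eta_c\int v+(1-\eta_c)\,v*\chi_h .
\]
We assume that $n\ge2$, $cK\le1$ (that is, $h\le b$) and $\eta_c\le1/2$.

\medskip\noindent\emph{Pilot estimator.} For $k\in\mathbb Z^d\setminus\{0\}$, the operator $A$ multiplies the $k$-th Fourier coefficient by $A_k=(1-\eta_c)\prod_{j}\frac{\sin(\pi hk_j)}{\pi hk_j}$, a factor with $k_j=0$ being $1$. From a sample with density $Af$, compute the empirical Fourier coefficients for $0<|k|_\infty\le1/(2b)$ and divide them by $A_k$. Form the trigonometric polynomial with these coefficients and constant term $1$, and project it in $L^2$ onto the compact convex set $\F$. For a sample with density $f$, do the same without dividing.

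\medskip\noindent\emph{Correction kernel.} For $g\in\F$, let $R_g$ act on a point $z$ as follows. With probability $(Ag-g)_+(z)/Ag(z)$, replace $z$ by a draw from the density proportional to $(Ag-g)_-$. Otherwise keep $z$. This kernel maps the density $Ag$ to $g$.

\medskip\noindent\emph{Algorithm.} Split the individuals into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
\begin{enumerate}
\item Compute the pilot $\hat f_1$ from the $Z_i$ of the first half. Apply $R_{\hat f_1}$ independently to each $Z_i$ of the second half, and call the result $Y_i$.
\item Compute the pilot $\hat f_2$ from these $Y_i$, treating them as raw data. Apply $R_{\hat f_2}$ independently to each $Z_i$ of the first half, and call the result $Y_i$.
\end{enumerate}
Let $P_f^Y$ be the law of $Y=(Y_1,\dots,Y_n)$, and let $\KL$ denote the Kullback--Leibler divergence.

\begin{prop}\label{p:upper}
Grant Assumption \ref{a:model}, and let $n\ge2$, $cK\le1$ and $\eta_c\le1/2$. For every $f\in\F$ we have $\E_f\|\hat f_1-f\|_2^2\le Cb^{2\beta}$, and there is a probability $P_f'$ on $\X^n$ such that
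\begin{equation}\label{eq:KL}
\KL(P_f^Y\,\|\,P_f')+\KL(P_f'\,\|\,P_f^n)\le CK\lambda(c,\alpha)^2 .
\end{equation}
In particular, $\|P_f^Y-P_f^n\|_{TV}\le C\sqrt K\lambda(c,\alpha)$.
\end{prop}

\begin{rem}
With $c=1/K$ and $e^\alpha\ge K+1$, the pilot attains the non-private rate $n^{-2\beta/(2\beta+d)}$. Since $n^\gamma=K^{3/2+d/(2s)}$, there is a polynomial range of $e^\alpha$ in which this rate is available although the Le Cam distance tends to $1$ for every protocol.
\end{rem}

\begin{rem}
The lower bounds extend to any model containing $\F$. Our upper bounds use both periodicity and the bound $f\ge\kappa$, and the construction uses the values of $\beta$, $L$ and $\kappa$. We do not determine the sharp constants in \eqref{eq:main}.
\end{rem}

\section{Proofs}\label{s:proofs}

We first deduce the three theorems from the two propositions, whose proofs follow.

\subsection{Proof of Theorem \ref{t:main}}

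\begin{proof}
By \eqref{eq:scales}, $(n^\gamma e^{-\alpha})^{s/(s+d)}=\sqrt K(Ke^{-\alpha})^{s/(s+d)}$. Denote this number by $\mathcal R$.

Let $\eps\in(0,1)$, let $n$ be large, and suppose that $\Delta_n(Q)<\delta\le1-\eps$. Applying \eqref{eq:tie} to a transcript in the event of \eqref{eq:struct} gives
\[
\sigma\le2^dC_\eps^{d+1}K^{-1}e^\alpha(\delta/\sqrt K)^{1+d/s},
\]
that is, $\delta\ge\mathcal R/C_\eps'$ for another constant $C_\eps'$. Letting $\delta$ decrease to $\Delta_n(Q)$, we find
\[
\Delta_n^*(\alpha)\ge\min\{1-\eps,\mathcal R/C_\eps'\}.
\]
With $\eps=1/2$ this is the lower bound in \eqref{eq:main}. Since $\eps$ is arbitrary, it also shows that $\Delta_n^*(\alpha_n)\to1$ when $\mathcal R\to\infty$.

By \eqref{eq:eta}, $\sqrt K\lambda(c^*,\alpha)\le2\mathcal R$. If $\mathcal R\le1/4$, then $\lambda(c^*,\alpha)\le1/2$, so Proposition \ref{p:upper} applies and gives the upper bound. Otherwise the upper bound is trivial. The criterion for convergence to $0$ follows from \eqref{eq:main}.

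Finally, suppose that $\Delta_n^*(\alpha_n)\to1$ while $\mathcal R$ is bounded along a subsequence. Along it $\lambda(c^*,\alpha_n)\to0$, so Proposition \ref{p:upper} eventually applies and both divergences in \eqref{eq:KL} are bounded. There are also $f_n\in\F$ and sets $B_n$ with $P_{f_n}^n(B_n)\to0$ and $P^Y_{f_n}(B_n)\to1$. The elementary inequality $P(B)\log(1/P'(B))\le\KL(P\|P')+\log2$ gives first $P'_{f_n}(B_n)\to0$ and then $P^Y_{f_n}(B_n)\to0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t:window}}

\begin{proof}
The upper bound follows from Proposition \ref{p:upper} if $\lambda(c,\alpha)\le1/2$, and is trivial otherwise. For the lower bound we may assume that $\Delta_n(q_{c,\alpha})<\delta\le1/2$. Every transcript of the window mechanism satisfies $\eta_c\le\rho_i\le e^\alpha\eta_c\le1/c$. Proposition \ref{p:lower} with $\eps=1/2$, together with \eqref{eq:tie}, gives $\eta_c\le C\delta/\sqrt K$ and $\sigma c\le(2h)^d$. The latter inequality implies $(cK)^{s/d}\le C\delta/\sqrt K$. It remains to let $\delta$ decrease to $\Delta_n(q_{c,\alpha})$. Condition \eqref{eq:range} is equivalent to $\sqrt K\lambda(c_n,\alpha_n)\to0$.
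\end{proof}

\subsection{Proof of Theorem \ref{t:sym}}

\begin{proof}
Let $c=c(\mu)$, suppose that $\Delta_n(q^{(\mu)})<\delta\le1-\eps$, and take $f$, $\sigma$ and $h$ from Proposition \ref{p:lower}. Under $\PP_f$ the outputs are independent with law $(\int rf)\mu(dr)$, and the output $r$ gives $\rho_i=r/\int r$. Since $\kappa\le f\le1+L$, \eqref{eq:eta} yields
\[
\E_f\|\rho_i\|_\infty\le(1+L)e^\alpha\eta_c,\qquad \bar\eta:=\E_f[\essinf\rho_i]\ge\kappa\eta_c .
\]
By \eqref{eq:struct}, \eqref{eq:tie} and \eqref{eq:eta}, we have $c\sigma^2\le c\,\E_fS_h(Z)\le(1+L)(2h)^d$. Next, $\eta(Z)$ is an average of $n$ independent variables in $[0,1]$ with mean $\bar\eta$, so $\PP_f(\eta(Z)<\bar\eta/2)\le4/(n\bar\eta)$. By \eqref{eq:struct}, either $4/(n\bar\eta)\ge\sigma$ or $\bar\eta/2\le C_\eps\delta/\sqrt K$. Altogether,
\[
\sqrt K\lambda(c,\alpha)\le C_\eps'\big(\delta+\sqrt K/n\big).
\]
Since $\sqrt K/n\to0$, the first assertion follows with $\eps=1/2$ and $\delta\to0$. The second follows with $\delta=1-\eps$ and $\eps$ arbitrary. For symmetric measures, $\lambda(1/2,\alpha)\ge(K/2)^{s/d}\to\infty$.
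\end{proof}

\subsection{Proof of Proposition \ref{p:lower}}

Since $\Delta_n(Q)<\delta$, some kernel $R$ produces from $Z$ a sample $Y$ such that
\begin{equation}\label{eq:TV}
|\PP_f(Y\in B)-\PP_f(X\in B)|\le\delta\qquad\text{for all $f\in\F$ and all Borel $B\subset\X^n$.}
\end{equation}
Replacing $\mu(dz)$ by $\mu(dz)R(dy\mid z)$ in \eqref{eq:prot} does not change the $\rho_i$. We may therefore assume that $Y$ is a function of $Z$.

We first introduce the perturbations. Let $D=[2/5,3/5]^d$ and $D'=[1/5,4/5]^d$. Put $\psi^0=0$, and choose smooth functions $\psi^1,\dots,\psi^{d+1}$, with zero integral and compact support in $(0,1)^d$, such that
\[
\psi^k(x)=x_k\ \text{ on }D'\quad(1\le k\le d),\qquad \psi^{d+1}=1\ \text{ on }D,\qquad\psi^{d+1}\le0\ \text{ outside }D'.
\]
For an integer $m\ge1$ and $j\in\{0,\dots,m-1\}^d$, let $\psi^k_{m,j}(x)=\psi^k(mx-j)$ on the cell $(j+[0,1)^d)/m$, and $\psi^k_{m,j}=0$ elsewhere.

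Call $g$ \emph{admissible} if $\int g=0$, $\|g\|_{C^\beta}\le L/2$ and $\|g\|_\infty\le\min\{1/8,(1-\kappa)/2\}$. If $g$ and $g'$ are admissible, then $1+g+g'$ belongs to $\F$ and takes values in $[3/4,5/4]$. The derivatives of order $l\le\ell+1$ of any sum $\sum_j\pm\psi_{m,j}^{k_j}$ are bounded by $Cm^l$, so its H\"older norm is at most $Cm^\beta$. We can thus fix $\tau>0$ such that all the functions $\tau m^{-\beta}\sum_j\pm\psi^{k_j}_{m,j}$ are admissible.

Let $M=\lceil1/b\rceil$ and $a=\tau M^{-\beta}$, so that
\begin{equation}\label{eq:M}
K\le M^d\le2^dK,\qquad K/C\le na^2\le CK .
\end{equation}
For $\vartheta\in\Theta=\{0,\dots,d+1\}^{M^d}$, put $u_\vartheta=a\sum_j\psi_{M,j}^{\vartheta_j}$. The following lemma, proved in Section \ref{ss:lemma}, is the core of the argument.

\begin{lemma}\label{l:core}
Let $\eps\in(0,1)$ and $\sigma_1=5^{-d}/8$. There are $C_1$ and $n_0$, depending only on $\eps$ and $(d,\beta,L,\kappa)$, such that the following holds for $n\ge n_0$ under \eqref{eq:TV}. Let $g$ be admissible, let $\theta$ be uniform on $\Theta$ and, given $\theta$, let the data have density $f_\theta=1+g+u_\theta$. Then there is a measurable set $\cA\subset\Theta\times\X^n$ with $\PP((\theta,X)\in\cA)\ge1-\eps$ such that:
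\begin{enumerate}
\item[(i)] $\PP\big((\theta,Y)\in\cA,\ \sqrt K\eta(Z)>C_1\delta\big)\le\eps$;
\item[(ii)] if $g=0$ and $C_1\delta/\sqrt K\le(Mh)^2\le1$, then $\PP\big((\theta,Y)\in\cA,\ S_h(Z)<\sigma_1\big)\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p:lower}]
It is enough to prove \eqref{eq:struct} on average over a prior on $\F$. Since $S_h$ increases with $h$, we may also use a smaller scale than the one stated. Step 1 treats $\beta\ge2$. For $\beta<2$, Step 2 introduces finer perturbations, which are used for small $\delta$ in Step 3 and for the remaining $\delta$ in Step 4.

\medskip\noindent\textbf{Step 1.} Let $\beta\ge2$. Apply Lemma \ref{l:core} with $\eps/4$ in place of $\eps$, with $g=0$, and with $h=M^{-1}(C_1\delta/\sqrt K)^{1/2}$. For large $n$ we have $Mh\le1$. By \eqref{eq:TV}, $\PP((\theta,Y)\in\cA)\ge1-\eps/4-\delta\ge3\eps/4$. Removing the events in (i) and (ii), we obtain $\sqrt K\eta(Z)\le C_1\delta$ and $S_h(Z)\ge\sigma_1$ with probability at least $\eps/4$. As $M^{-1}\le b$, this proves the claim.

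\medskip\noindent\textbf{Step 2.} From now on $\beta<2$, so that $b(\delta/\sqrt K)^{1/s}=(\delta/\sqrt n)^{1/\beta}$. For $\omega\in\{-1,1\}^{m^d}$, set
\[
g_\omega=\tau m^{-\beta}\sum_j\omega_j\psi^{d+1}_{m,j},\qquad \Lambda=\sqrt n\,\|g_\omega\|_2=\tau\|\psi^{d+1}\|_2\sqrt n\,m^{-\beta}.
\]
Given $\Lambda_0>0$, we take for $m$ the largest integer such that $\Lambda\ge\Lambda_0$. In both uses below $\Lambda_0$ is bounded in terms of $\eps$, so $m$ exists for large $n$. Then
\begin{equation}\label{eq:m}
\Lambda_0\le\Lambda\le4\Lambda_0,\qquad 1/m\le C(\Lambda_0/\sqrt n)^{1/\beta}.
\end{equation}

Fix $\vartheta$ and let $f=1+u_\vartheta$, which takes values in $[7/8,9/8]$. Define
\[
\xi_i=\frac{\int\rho_ig_\omega}{\int\rho_if}=\E_f\Big[\frac{g_\omega}f(X_i)\,\Big|\,Z\Big],\qquad \Xi=\sum_i\xi_i^2,\qquad\cL_t=\prod_i(1+t\xi_i).
\]
Then $|\xi_i|\le1/7$ and $\E_f\xi_i=0$. By \eqref{eq:lr}, for $t\in[0,2]$ the variable $\cL_t$ is the likelihood ratio of $Z$ under $f+tg_\omega$ with respect to $f$. Let $\E_\omega$ denote the uniform average over $\omega$. Two points in the same cell are at distance at most $1/m$. Hence, for each fixed transcript,
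\begin{equation}\label{eq:Xi}
\E_\omega\Xi\le Cm^{-2\beta}\sum_i\sum_j\Big(\int_{(j+[0,1)^d)/m}\rho_i\Big)^2\le C\Lambda^2S_{1/m}.
\end{equation}

\medskip\noindent\textbf{Step 3.} We claim that there is $c_0>0$ such that
\begin{equation}\label{eq:rawTV}
\|P^n_{f+g_\omega}-P_f^n\|_{TV}\ge c_0\Lambda\qquad\text{whenever }\Lambda\le1 .
\end{equation}
Let $\cL$ be the likelihood ratio of these two laws and $G=\sum_i(g_\omega/f)(X_i)$, and take norms under $\PP_f$. We have $\E_f[(\cL-1)G]=n\int g_\omega^2/f\ge8\Lambda^2/9$ and $\|\cL-1\|_2^2=(1+\int g_\omega^2/f)^n-1\le C\Lambda^2$. The summands of $G$ are independent, centred and bounded by $C\Lambda/\sqrt n$, so $\|G\|_4\le C\Lambda$. H\"older's inequality gives
\[
8\Lambda^2/9\le\|\cL-1\|_1^{1/2}\,\|\cL-1\|_2^{1/2}\,\|G\|_4\le C\|\cL-1\|_1^{1/2}\Lambda^{3/2},
\]
which proves \eqref{eq:rawTV}.

Suppose that $\delta\le c_0/16$ and take $\Lambda_0=4\delta/c_0$, so that $\Lambda\le1$. By \eqref{eq:TV} and \eqref{eq:rawTV}, the laws of $Z$ under $f$ and $f+g_\omega$ are at total variation distance at least $c_0\Lambda-2\delta\ge c_0\Lambda/2$. Pinsker's inequality and the bound $-\log(1+\xi_i)\le-\xi_i+\xi_i^2$ give
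\[
c_0^2\Lambda^2/2\le-\E_f\log\cL_1\le\E_f\Xi .
\]
Averaging over $\omega$ and using \eqref{eq:Xi}, we obtain $\E_fS_{1/m}(Z)\ge2\sigma_2$ for a constant $\sigma_2\in(0,1)$. Therefore $\PP_f(S_{1/m}(Z)\ge\sigma_2)\ge\sigma_2$, and this holds for every $\vartheta$.

Let $\delta_0=\min\{c_0/16,\sigma_2/4\}$ and assume that $\delta\le\delta_0$. Apply Lemma \ref{l:core}(i) with $g=0$ and with $\sigma_2/4$ in place of $\eps$. Together with \eqref{eq:TV}, it shows that $\sqrt K\eta(Z)\le C_1\delta$ with probability at least $1-3\sigma_2/4$. This event and $\{S_{1/m}(Z)\ge\sigma_2\}$ thus occur together with probability at least $\sigma_2/4$. By \eqref{eq:m}, the claim holds for $\delta\le\delta_0$.

\medskip\noindent\textbf{Step 4.} Let $\delta_0<\delta\le1-\eps$. Put $\eps'=\eps/6$, $N=\lceil(e/\eps')^2\rceil$ and $\Lambda_0^2=5N^2/\eps'$. Let $t_k=k/N$ for $1\le k\le N$. Under the density $f+t_kg_\omega$, the statistic
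\[
\hat t(X)=\Lambda^{-2}\sum_i\Big(g_\omega(X_i)-\int g_\omega f\Big)
\]
has mean $t_k$ and variance at most $5/(4\Lambda^2)$. The sets $B_k=\{x:|\hat t(x)-t_k|<1/(2N)\}$, which depend on $(\vartheta,\omega)$, are disjoint. By Chebyshev's inequality, $\PP_{f+t_kg_\omega}(X\in B_k)\ge1-\eps'$.

For $|y|\le1/4$ we have $(1+y)^2\le(1+2y)e^{2y^2}$. Hence, for $t\le1$,
\[
\E_f[\cL_t^2\ind\{\Xi\le1\}]\le e^2\,\E_f\cL_{2t}=e^2.
\]
Also $\E_f\cL_t^2\le e^{2\Lambda^2}$, since $\cL_t$ is a conditional expectation of the likelihood ratio of the raw sample. For $\sigma_3>0$, splitting according to the value of $\Xi$ and using the Cauchy--Schwarz inequality gives
\[
\PP_{f+t_kg_\omega}(Y\in B_k,\ S_{1/m}<\sigma_3)\le e\,\PP_f(Y\in B_k)^{1/2}+e^{\Lambda^2}\,\PP_f(\Xi>1,\ S_{1/m}<\sigma_3)^{1/2}.
\]
We average over $k$ and $\omega$, noting that $\PP_f$ depends on neither. By Jensen's inequality, the disjointness of the $B_k$ and \eqref{eq:Xi}, the average is at most
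\begin{equation}\label{eq:fine}
e/\sqrt N+e^{\Lambda^2}(C\Lambda^2\sigma_3)^{1/2}\le2\eps',
\end{equation}
provided that $\sigma_3$ is small enough in terms of $\eps$.

Now draw $\theta$, $\omega$ and $k$ independently and uniformly, and let the data have density $1+u_\theta+t_kg_\omega\in\F$. Let $\cA$ be the set given by Lemma \ref{l:core} for $g=t_kg_\omega$ and $\eps'$. The conditions $(\theta,X)\in\cA$ and $X\in B_k$ hold together with probability at least $1-2\eps'$. By \eqref{eq:TV}, they hold for $Y$ with probability at least $1-2\eps'-\delta\ge4\eps'$. We remove the event of Lemma \ref{l:core}(i) and the event bounded in \eqref{eq:fine}. With probability at least $\eps'$, we are left with $\sqrt K\eta(Z)\le C_1\delta$ and $S_{1/m}(Z)\ge\sigma_3$. Since $\delta>\delta_0$, \eqref{eq:m} gives $1/m\le C_\eps(\delta/\sqrt n)^{1/\beta}$, as required.
\end{proof}

\subsection{Proof of Lemma \ref{l:core}}\label{ss:lemma}

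\begin{proof}
Starting from $Z$, we reveal the raw observations one at a time and follow the posterior of $\theta$. Steps 1 and 2 show that the log-posterior of the true value stays in an interval of length $O(\sqrt K)$ on most of the event $\{(\theta,Y)\in\cA\}$. Step 3 bounds the information gained while it stays there. Step 4 turns this into a bound on posterior variances, from which Steps 5 and 6 deduce (i) and (ii). Throughout, $n$ is large in terms of $\eps$.

Write $\psi_j^k=\psi^k_{M,j}$. Let $D_j\subset D_j'\subset I_j$ be the images of $D\subset D'\subset[0,1)^d$ under $x\mapsto(j+x)/M$, and let $N_j$ be the number of observations in $I_j$. For $0\le i\le n$, set
\[
\G_i=\sigma(Z,X_1,\dots,X_i),\qquad p_i(\vartheta)=\PP(\theta=\vartheta\mid\G_i).
\]
Each $(p_i(\vartheta))_i$ is a positive martingale. Since $Z$ is independent of $\theta$ given $X$, we have $p_n=\pi_X$, where
\[
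\pi_x(\vartheta)=\prod_j\pi_{x,j}(\vartheta_j),\qquad \pi_{x,j}(k)\ \propto\prod_{i:\,x_i\in I_j}(1+g+a\psi_j^k)(x_i).
\]

\medskip\noindent\textbf{Step 1.} We show that $\Var(\log\pi_X(\theta))\le C_0K$ for a constant $C_0\ge1$. The probabilities of the cells do not depend on $\theta$. Conditionally on the cells in which the observations fall, the variables $\log\pi_{X,j}(\theta_j)$ are therefore independent. Their second moments are at most $d+2$, because $y\log^2y\le1$ on $[0,1]$. Their means are $-H_j(N_j)$, where $H_j(N)\in[0,\log(d+2)]$ is the conditional entropy of $\theta_j$ given $N$ observations in $I_j$.

Each $H_j$ is nonincreasing. For $j'\ne j$, the law of $N_{j'}$ given $N_j$ is binomial with $n-N_j$ trials, so $\E[H_{j'}(N_{j'})\mid N_j]$ is nondecreasing in $N_j$. The covariance of $H_j(N_j)$ and $H_{j'}(N_{j'})$ is thus nonpositive. The total variance is at most $(d+2+\log^2(d+2))M^d$, which proves the bound.

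Put $t_0=\E\log\pi_X(\theta)$ and $w=(4C_0K/\eps)^{1/2}$. Then
\begin{equation}\label{eq:cheb}
\PP(|\log\pi_X(\theta)-t_0|>w)\le\eps/4 .
\end{equation}
We define $\cA=\{(\vartheta,x):\log\pi_x(\vartheta)\ge t_0-w\}$. It has the required probability, and each section $\cA_x=\{\vartheta:(\vartheta,x)\in\cA\}$ has at most $e^{w-t_0}$ elements.

\medskip\noindent\textbf{Step 2.} Consider the $\G_n$-measurable set
\[
\cT=\{\vartheta:|\log p_i(\vartheta)-t_0|\le2w\text{ for all }0\le i\le n\}.
\]
Recall that $Y$ is $\G_0$-measurable. Conditioning at the first index $i$ with $p_i(\vartheta)<e^{t_0-2w}$ gives
\[
\PP\big(\theta=\vartheta,\ \vartheta\in\cA_Y,\ \min_ip_i(\vartheta)<e^{t_0-2w}\big)\le e^{t_0-2w}\,\PP(\vartheta\in\cA_Y).
\]
Conditioning on $\G_n$ and then using Doob's maximal inequality gives
\begin{align*}
\PP\big(\theta=\vartheta,\ p_n(\vartheta)\le e^{t_0+w},\ \max_ip_i(\vartheta)>e^{t_0+2w}\big)
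&\le e^{t_0+w}\,\PP\big(\max_ip_i(\vartheta)>e^{t_0+2w}\big)\\
&\le e^{-w}\,\PP(\theta=\vartheta).
\end{align*}
Each of these two bounds sums over $\vartheta$ to at most $e^{-w}$. With \eqref{eq:cheb}, we obtain
\begin{equation}\label{eq:stay}
\PP((\theta,Y)\in\cA,\ \theta\notin\cT)\le\eps/4+2e^{-w}\le\eps/2 .
\end{equation}

\medskip\noindent\textbf{Step 3.} For $t\in\mathbb R$, let $U_t(p)=\sum_\vartheta(p(\vartheta)-e^t)_+$. Consider the confidence set $B_x=\{\vartheta:\pi_x(\vartheta)>e^t\}$ and the payoff $\ind\{\vartheta\in B_x\}-e^t|B_x|$, which lies in $[-1,1]$. Its expectation at $(\theta,X)$ is $\E U_t(p_n)$. Its expectation at $(\theta,Y)$ is $\E\sum_{\vartheta\in B_Y}(p_0(\vartheta)-e^t)\le\E U_t(p_0)$. Hence \eqref{eq:TV} gives
\[
\E U_t(p_n)-\E U_t(p_0)\le2\delta\qquad\text{for every }t.
\]
We integrate over $|t-t_0|\le3w$. With $\Phi(y)=\int_{t_0-3w}^{t_0+3w}(y-e^t)_+\,dt$, the result is
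\begin{equation}\label{eq:tele}
\sum_{i=1}^n\sum_\vartheta\E\big[\Phi(p_i(\vartheta))-\Phi(p_{i-1}(\vartheta))\big]\le12w\delta .
\end{equation}
The function $\Phi$ is convex, so every increment has nonnegative conditional expectation given $\G_{i-1}$. On the interval $|\log y-t_0|\le3w$, it equals $y\log y$ plus an affine function.

Given $\G_{i-1}$ and $\theta=\vartheta$, the density of $X_i$ is $\rho_{i,\vartheta}=\rho_if_\vartheta/\int\rho_if_\vartheta$. It satisfies
\begin{equation}\label{eq:comp}
3/5\le\rho_{i,\vartheta}/\rho_i\le5/3 .
\end{equation}
Given $\G_{i-1}$ alone, the density of $X_i$ is $\bar\rho_i=\sum_\vartheta p_{i-1}(\vartheta)\rho_{i,\vartheta}$. By Bayes' formula,
\[
p_i(\vartheta)/p_{i-1}(\vartheta)=\rho_{i,\vartheta}(X_i)/\bar\rho_i(X_i)\in[1/3,3].
\]
Suppose that $|\log p_{i-1}(\vartheta)-t_0|\le2w$. As $w\ge\log3$, both $p_{i-1}(\vartheta)$ and $p_i(\vartheta)$ lie in the interval above. The conditional expectation of the increment is then exactly $p_{i-1}(\vartheta)\KL(\rho_{i,\vartheta}\|\bar\rho_i)$. Discarding the other terms in \eqref{eq:tele}, we obtain the localized chain rule
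\begin{equation}\label{eq:chain}
\E\Big[\ind\{\theta\in\cT\}\sum_{i=1}^n\KL(\rho_{i,\theta}\,\|\,\bar\rho_i)\Big]\le12w\delta .
\end{equation}

\medskip\noindent\textbf{Step 4.} Draw $\theta'$ from $\pi_X$, independently of $\theta$ given $\G_n$. Then $(\theta',X,Z)$ has the same law as $(\theta,X,Z)$, and the pairs $(\theta_j,\theta_j')$ are independent given $\G_n$. Put
\[
\phi=f_\theta/f_{\theta'},\qquad V=\frac1n\sum_{i=1}^n\Var_{\rho_i}(\phi).
\]
We have $\rho_{i,\theta}/\rho_{i,\theta'}=\phi/y_i$ for a number $y_i$, and both $\phi$ and $y_i$ lie in $[3/5,5/3]$. By \eqref{eq:comp},
\[
\Var_{\rho_i}(\phi)\le\int(\phi-y_i)^2\rho_i\le20\int\big(\sqrt{\rho_{i,\theta}}-\sqrt{\rho_{i,\theta'}}\big)^2\le40\big(\KL(\rho_{i,\theta}\|\bar\rho_i)+\KL(\rho_{i,\theta'}\|\bar\rho_i)\big).
\]
The last step uses the triangle inequality and $\int(\sqrt p-\sqrt q)^2\le\KL(p\|q)$. From \eqref{eq:chain} and \eqref{eq:M} we deduce that
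\[
\E[\ind\{\theta,\theta'\in\cT\}V]\le C_2a^2\delta/\sqrt K,
\]
where $C_2$ depends on $\eps$.

Let $B\in\G_n$ and $v>0$. The inequalities of Jensen and Markov give
\[
\PP(B,\ \theta\in\cT)^2\le\E[\ind_B\,\pi_X(\cT)^2]=\PP(B,\ \theta,\theta'\in\cT)\le\PP(B,\ V<a^2v)+\frac{C_2\delta}{v\sqrt K}.
\]
In view of \eqref{eq:stay}, we conclude that $\PP(B,\ (\theta,Y)\in\cA)\le\eps$ as soon as
\begin{equation}\label{eq:crit}
\PP(B,\ V<a^2v)\le\frac{\eps^2}8\qquad\text{and}\qquad v\ge\frac{8C_2\delta}{\eps^2\sqrt K}.
\end{equation}

\medskip\noindent\textbf{Step 5.} We first check that the raw sample leaves most coordinates of $\theta$ undecided. Fix $j$ and write $f^k=1+g+a\psi_j^k$. Since $\int_{I_j}(f^{k'}-f^k)=0$,
\[
\E\Big[\frac1{\pi_{X,j}(k)}\,\Big|\,\theta\Big]=\sum_{k'}\Big(1+\int_{I_j}\frac{(f^{k'}-f^k)(f^{\theta_j}-f^k)}{f^k}\Big)^n\le(d+2)e^{Cna^2M^{-d}}\le C .
\]
By Markov's inequality, for $p\in(0,1)$ the set $\cJ_p=\{j:\min_k\pi_{X,j}(k)<p\}$ satisfies
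\begin{equation}\label{eq:J}
\E|\cJ_p|\le CpM^d .
\end{equation}

We now prove (i). By the definition of the floor, $V\ge\eta(Z)\min_y\int(\phi-y)^2dx$. On a cell with $(\theta_j,\theta'_j)=(d+1,0)$, we have $\phi=1+a\psi_j^{d+1}/(1+g)$. Thus $\phi\ge1+a/2$ on $D_j$ and $\phi\le1$ on $I_j\setminus D_j'$. Both sets have volume at least $(5M)^{-d}$, so the cell contributes at least $(a/4)^2(5M)^{-d}$ to the integral, whatever $y$.

By \eqref{eq:J}, we can choose $p$, depending on $\eps$, so that $\PP(|\cJ_p|>M^d/2)\le\eps^2/16$. Outside this event, the number of cells with $(\theta_j,\theta'_j)=(d+1,0)$ has mean at least $p^2M^d/2$ and variance at most $M^d$, given $\G_n$. It is therefore at least $p^2M^d/4$, except on an event of total probability at most $\eps^2/8$. Hence
\[
\PP\big(V<a^2\eta(Z)/C_3\big)\le\eps^2/8,\qquad C_3=64\cdot5^d/p^2 .
\]
Condition \eqref{eq:crit} then holds for $B=\{\sqrt K\eta(Z)>C_1\delta\}$ and $v=C_1\delta/(C_3\sqrt K)$, provided that $C_1\ge8C_2C_3/\eps^2$. This proves (i).

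\medskip\noindent\textbf{Step 6.} Let $g=0$ and $Mh\le1$. We use a new value of $p$, chosen below. The probability $\Gamma=\frac1n\sum_i\rho_i\otimes\rho_i$ on $\X^2$ is a function of $Z$, and both its marginals equal $\nu=\frac1n\sum_i\rho_i$. We have
\begin{equation}\label{eq:Pi}
V=\frac12\int(\phi(x)-\phi(x'))^2d\Gamma\ge\frac{(aMh)^2}2\,\Pi,\qquad \Pi:=\Gamma\{|\phi(x)-\phi(x')|\ge aMh\}.
\end{equation}

Let $j\notin\cJ_p$, $x\in D_j$ and $|x-x'|>h$. There is a $k$ with $|\psi_j^k(x)-\psi_j^k(x')|\ge Mh$: some $k\le d$ works if $x'\in D_j'$, and $k=d+1$ works otherwise. Suppose that $(\theta_j,\theta_j')=(k,0)$ and, if $x'$ lies in another cell $I_{j'}$, that $\theta_{j'}=\theta'_{j'}$. Then $\phi=1+a\psi_j^k$ at both points. Given $\G_n$, this event has probability at least $p^2/(d+2)$. With $D_*=\bigcup_jD_j$, it follows that
\begin{equation}\label{eq:EPi}
\E[\Pi\mid\G_n]\ge\frac{p^2}{d+2}\Big(\nu(D_*)-\sum_{j\in\cJ_p}\nu(I_j)-S_h(Z)\Big).
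\end{equation}

Consider the proportion of observations in $D_*$. Given $\theta$, it has mean at least $\frac34 5^{-d}=6\sigma_1$ and variance at most $1/n$. Given $(\theta,Z)$, it has mean at most $\frac53\nu(D_*)$ by \eqref{eq:comp}, and again variance at most $1/n$. Two applications of Chebyshev's inequality give $\PP(\nu(D_*)<3\sigma_1)\le C/n$.

By \eqref{eq:comp} we also have $\nu(I_j)\le\frac53\E[N_j/n\mid\theta,Z]$, and $N_j$ is binomial with parameters $n$ and $M^{-d}$. Therefore
\begin{equation}\label{eq:nu}
\E\sum_j\nu(I_j)^2\le3(M^{-d}+1/n)\le6/K .
\end{equation}
The Cauchy--Schwarz inequality, \eqref{eq:J} and \eqref{eq:nu} give $\E\sum_{j\in\cJ_p}\nu(I_j)\le C\sqrt p$. We choose $p$, depending on $\eps$, so that this sum exceeds $\sigma_1$ with probability at most $\eps^2/16$.

Changing the pair $(\theta_j,\theta_j')$ changes $\phi$ only on $I_j$, and so changes $\Pi$ by at most $2\nu(I_j)$. The Efron--Stein inequality and \eqref{eq:nu} give $\E\Var(\Pi\mid\G_n)\le12/K$.

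Now let $B=\{S_h(Z)<\sigma_1\}$. By \eqref{eq:EPi} and the last three estimates, $\Pi\ge p^2\sigma_1/(2d+4)$ on $B$, except on an event of probability at most $C/n+\eps^2/16+C/(p^4K)\le\eps^2/8$. Put $C_4=4(d+2)/(p^2\sigma_1)$. By \eqref{eq:Pi}, condition \eqref{eq:crit} holds with $v=(Mh)^2/C_4$, provided that $C_1\ge8C_2C_4/\eps^2$. This proves (ii).
\end{proof}

\subsection{Proof of Proposition \ref{p:upper}}

\begin{proof}
Write $\lambda=\lambda(c,\alpha)=\eta_c+(h/b)^s$. Step 1 controls the pilot, Step 2 the correction of one observation, and Step 3 the whole sample.

\medskip\noindent\textbf{Step 1.} Since $h\le b$ and $\eta_c\le1/2$, we have $A_k\ge\frac12(2/\pi)^d$ for $0<|k|_\infty\le1/(2b)$. Each estimated coefficient is thus unbiased with variance at most $C/n$, and there are at most $2^dK$ of them. By Jackson's theorem, the omitted part of the Fourier series of $f$ has $L^2$ norm at most $Cb^\beta$. Projection onto $\F$ does not increase the distance to $f$. As $K/n=b^{2\beta}$, either version of the pilot, computed from at least $\lfloor n/2\rfloor$ independent observations with the corresponding density, satisfies
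\begin{equation}\label{eq:pilot}
\E\|\hat f-f\|_2^2\le Cb^{2\beta}.
\end{equation}
The projection is continuous, and the $L^2$ and uniform topologies agree on $\F$, so the kernels in the algorithm are measurable.

\medskip\noindent\textbf{Step 2.} We show that, for all $f,g\in\F$,
\begin{equation}\label{eq:onestep}
\|R_gAf-f\|_2\le C\lambda\big(\|f-g\|_2+b^\beta\big).
\end{equation}
Let $v=f-g$ and $\zeta=Ag-g$. Since $R_gAg=g$,
\begin{equation}\label{eq:split}
R_gAf-f=(Av-v)+(R_gAv-Av).
\end{equation}

Taylor's formula and the symmetry of $\chi_h$ give $\|g*\chi_h-g\|_\infty\le Ch^s$. Hence $\|\zeta\|_\infty\le C(\eta_c+h^s)\le C\lambda$. If $\zeta=0$, then $R_g$ is the identity. Otherwise let $m=\int\zeta_+=\int\zeta_-$. For $u\in L^2$,
\[
R_gu-u=-\frac{\zeta_+}{Ag}\,u+\frac{\zeta_-}m\int\frac{\zeta_+}{Ag}\,u .
\]
As $Ag\ge\kappa$ and $\|\zeta_\pm\|_2^2\le m\|\zeta\|_\infty$, we get $\|R_gu-u\|_2\le2\kappa^{-1}\|\zeta\|_\infty\|u\|_2$. Since $\|Av\|_2\le\|v\|_2$, the second term in \eqref{eq:split} has norm at most $C\lambda\|v\|_2$.

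For the first term, $\int v=0$ gives $\|Av-v\|_2\le\eta_c\|v\|_2+\|v*\chi_h-v\|_2$. If $\beta\le2$, the last norm is at most $Ch^\beta\le C\lambda b^\beta$. If $\beta>2$, Taylor's formula with integral remainder bounds it by $Ch^2\max_{|k|_1=2}\|\partial^kv\|_2$. In that case, take a smooth compactly supported kernel $J$ with integral $1$ and vanishing moments of orders $1,\dots,\ell$, and put $J_b=b^{-d}J(\cdot/b)$. For $|k|_1=2$,
\[
\|\partial^kv\|_2\le\|v*\partial^kJ_b\|_2+\|\partial^kv-(\partial^kv)*J_b\|_\infty\le Cb^{-2}\|v\|_2+Cb^{\beta-2}.
\]
Since $(h/b)^2\le\lambda$, this proves \eqref{eq:onestep} in both cases.

\medskip\noindent\textbf{Step 3.} Let $n_1$ and $n_2$ be the sizes of the two halves. For any density $p$, we have $\KL(p\|f)\le\|p-f\|_2^2/\kappa$. Consider the $Z_i$ of the first half together with the $Y_i$ of the second half. Given the former, the latter are independent with density $R_{\hat f_1}Af$. By \eqref{eq:pilot} and \eqref{eq:onestep}, the divergence of their joint law from $P_{Af}^{n_1}\otimes P_f^{n_2}$ is at most
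\[
\frac{n_2}\kappa\,\E_f\|R_{\hat f_1}Af-f\|_2^2\le Cn\lambda^2b^{2\beta}=CK\lambda^2 .
\]

The second stage of the algorithm is a Markov kernel acting on these variables. Let $P_f'$ be the image of $P_{Af}^{n_1}\otimes P_f^{n_2}$ under this kernel. By data processing, $\KL(P_f^Y\|P_f')\le CK\lambda^2$. Under $P_f'$, the second half is an exact sample from $f$. Given this half, the points of the first half are independent with density $R_{\hat f_2}Af$. The same computation therefore gives $\KL(P_f'\|P_f^n)\le CK\lambda^2$. This proves \eqref{eq:KL}, and the total variation bound follows from Pinsker's inequality and the triangle inequality.
\end{proof}

\end{document}
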